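# Learning Linear Dynamical Systems Without Mixing from Trajectories with Missing Entries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of the transition matrix of a $d$-dimensional linear dynamical system from a single length-$T$ trajectory. Each entry is revealed with probability $p$, in noise of variance $\sigma^2$. For complete trajectories, slow mixing is known to be harmless. For incomplete ones, the available guarantees diverge as the memory $\tau$ of the system grows, and the available lower bounds do not. We close this gap by showing that, up to logarithmic factors, the minimax error in spectral norm is
$$\min\Big\{1,\ \frac{\sigma^2+\min\{\tau,1/p\}}{p}\sqrt{\frac dT}\Big\}.$$
Slow mixing therefore has a price, which stops growing once the memory reaches the mean time between two samples of a coordinate. In particular, noiseless systems with unit roots can be learned to accuracy $\varepsilon$ from about $d/(p^4\varepsilon^2)$ steps, and the exponent $4$ cannot be improved. The rate is attained by a polynomial-time algorithm that alternates between estimating the dynamics and imputing the trajectory. We also prove that the customary bias-corrected Yule–Walker estimator is inconsistent in the presence of a unit root.

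## I. Introduction

Consider a linear dynamical system $x_t=Ax_{t-1}+w_t$ in $\mathbb R^d$, monitored by $d$ unreliable sensors. At each time, each sensor reports a noisy value of its coordinate with probability $p$ and is silent otherwise. We want to learn $A$ from one such record. The problem arises, e.g., in sensor networks and in economic panels, where trends and undamped oscillations make slowly mixing dynamics common.

For complete noiseless data the problem is well understood. Simchowitz et al. [1] and Sarkar and Rakhlin [2] showed that least squares does not need the system to mix. If the powers of $A$ are bounded, its error is at most of order $\sqrt{d/T}$, up to logarithms.

When entries are missing, a complete state is seen only with probability $p^d$. The standard remedy is to compute lagged covariances from the zero-filled data, divide them by the sampling probabilities, and solve the resulting, possibly regularized, Yule–Walker equations [3]–[7]. The error then scales as $1/(p\sqrt T)$. Dalle and De Castro [7] proved, for sparse $A$, that this scaling is optimal when the stability margin is fixed; see [8] for lower bounds under compressive measurements. All the upper bounds in these works require strict stability and diverge as the margin shrinks, whereas the lower bounds do not. To our knowledge, it has remained open whether learning without mixing is possible from incomplete data with polynomially many samples, and at what cost.

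*Contributions:* We determine the minimax rate, up to logarithmic factors, jointly in the dimension $d\ge 8$, the trajectory length, the sampling probability, the noise variance, and the stability margin. The answer differs from both extrapolations of the earlier theory. The error does not diverge as the margin vanishes, but it does deteriorate, from $p^{-1}\sqrt{d/T}$ to $p^{-2}\sqrt{d/T}$.

The upper bound is attained by an algorithm that we call iterated residual correction (IRC). It needs no knowledge of the process noise covariance, and its guarantee has no additional burn-in condition. The lower bound holds for all estimators. Finally, we exhibit a two-dimensional system for which an entry of the bias-corrected Yule–Walker estimate converges to a Cauchy distribution.

*Relation to prior work:* Subtracting a learned prediction in order to stabilize moment estimates is the idea behind prefiltered least squares [9] and the method of [10]. These works treat marginally stable systems with known inputs and a fixed observation matrix. In our setting, sampling creates noise proportional to the state, which grows with $T$ and also corrupts the data from which the prediction has to be learned.

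Correcting lagged second moments for Bernoulli sampling, and separating Gaussian from sampling fluctuations by conditioning, are techniques used in [11] for scalar processes and in [7] for autoregressions. Applying the correction only to a residual is known as augmented inverse probability weighting [12]. The use of independent batches of entries to shrink a residual follows the golfing scheme [13], [14], and Gaussian noise is split as in [15]. Our bound on the leverage of the states rests on shift invariance, as do the leverage bounds for Fourier-sparse signals in [16].

*Notation:* $\|\cdot\|$ is the Euclidean norm for vectors and the spectral norm for matrices. The symbols $\circ$ and $\otimes$ denote the entrywise and Kronecker products, and $\preceq$ is the semidefinite order. We set $L:=\log T$. For $F\in\mathbb R^{d\times T}$, we use the norm
$$|F|_{\rm rc}:=\max\Big\{\max_i\frac{\|\text{row } i\text{ of }F\|}{\sqrt T},\ \max_t\frac{\|\text{column } t\text{ of }F\|}{\sqrt d}\Big\},$$
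which is at most the largest absolute entry of $F$. We write $a\lesssim b$ if $a\le Cb$ for a constant $C$ that depends only on the parameter $M$ introduced below.

## II. Formal problem statement and algorithm

Let $x_t=0$ for $t\le0$, and let
$$x_t=Ax_{t-1}+w_t,\qquad y_t=x_t+\sigma\zeta_t,\qquad t\ge1,$$
where $w_t\sim\mathcal N(0,\Sigma)$ and $\zeta_t\sim\mathcal N(0,I)$ are all independent. For $t\le T$, each entry $y_{i,t}$ is observed with probability $p$, independently of everything else. The observed positions are known. We denote by $X$ and $W$ the $d\times T$ matrices with columns $x_t$ and $w_t$.

The pair $(A,\Sigma)$ is unknown. For given $\rho\in(0,1]$ and $M\ge1$, it satisfies
$$\|A^j\|\le M\rho^j\quad\text{for all } j\ge0,\qquad M^{-1}I\preceq\Sigma\preceq I. \tag{1}$$
We call $\tau:=1/(1-\rho)\in[1,\infty]$ the memory. For $M=1$, the condition on $A$ reads $\|A\|\le\rho$. For $\rho=1$, it covers every diagonalizable matrix of spectral radius at most one whose eigenvector matrix has condition number at most $M$. The parameters $p$ and $\sigma$ are known.

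The algorithm first splits the data into independent *views*. Let $N:=3\lceil\log_2T\rceil+2$ and define $q$ by $1-(1-q)^N=p$, so that $q\ge p/N$. For each observed entry, draw $N$ independent Bernoulli($q$) bits $\chi^{(1)}_{i,t},\dots,\chi^{(N)}_{i,t}$, conditioned on not all being zero. For each missing entry, set all $N$ bits to zero. Unconditionally, the bits are then i.i.d. Bernoulli($q$). Next, for each entry, draw standard normal variables $\gamma_1,\dots,\gamma_N$ with average $\bar\gamma$, and put
$$y^{(a)}_{i,t}:=y_{i,t}+\sigma\sqrt N(\gamma_a-\bar\gamma)=x_{i,t}+\sigma\sqrt N\,g^{(a)}_{i,t}.$$
Here $g^{(a)}_{i,t}:=\zeta_{i,t}/\sqrt N+\gamma_a-\bar\gamma$, and computing covariances shows that these variables are i.i.d. standard normal.

Given a guess $\hat X$ of the trajectory, called the *baseline*, the *surrogate* obtained from view $a$ is
$$Z:=\hat X+q^{-1}\chi^{(a)}\circ(Y^{(a)}-\hat X). \tag{2}$$
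It involves observed entries only. If $\hat X$ was computed from other views, then $Z$ is unbiased for $X$. Its fluctuations are governed by $X-\hat X$, however large $X$ itself may be.

With constants $C_1,C_2$ depending only on $M$, we set
$$h:=\lceil C_1L/q\rceil,\qquad r_0^2:=C_2L\big(\sigma^2N+\min\{\tau,T\}\big),\qquad r_*^2:=C_2L(\sigma^2N+h).$$
For a $d\times T$ matrix $F$ and $0\le j\le h$, let $F_{(j)}$ consist of columns $j+1,\dots,j+T-h$ of $F$.

**The IRC algorithm.** *If $h>T/2$, output $\hat A:=0$. Otherwise proceed as follows, using each view at most once.*

**Step 1:** *Set $\hat X:=0$ and $r:=r_0$.*

**Step 2:** *Form surrogates $Z,Z'$ from two new views. With $\lambda:=r^2T/q$ and $S:=(Z'_{(0)}Z'^\top_{(0)}+\lambda I)^{1/2}$, compute*
$$B_j\in\arg\min_{\|B\|\le M}\big\|(Z_{(j)}-BZ_{(0)})Z'^\top_{(0)}S^{-1}\big\|,\qquad j=1,\dots,h. \tag{3}$$

**Step 3:** *If $r\le r_*$, output $\hat A:=B_1$ and stop.*

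**Step 4:** *Form a surrogate $Z''$ from a third new view, with columns $z''_t$, and let $z''_t:=0$ for $t\le0$. Replace the baseline by*
$$\hat x_t:=\frac1h\sum_{j=1}^hB_jz''_{t-j},\qquad t=1,\dots,T. \tag{4}$$
*Replace $r$ by $r/2$ and return to Step 2.*

Step 2 estimates the powers $A^j$ by instrumental variable regression, with $Z'$ as the instrument. Each power is estimated separately, because errors would accumulate in the powers of a single estimate. Step 4 averages $h$ forecasts of the same state.

To see why this helps, suppose that the baseline has squared error $r^2$ per entry. The surrogate then has noise variance $r^2/q$, which averaging reduces to $r^2/(qh)$. The process noise accumulated over $h$ steps adds a variance of order $h$. For $h$ somewhat larger than $1/q$, the error therefore contracts until $r^2$ is of order $h$.

There are $O(\log T)$ rounds, each consisting of $h$ semidefinite programs of size $O(d)$ and of matrix products. It suffices to solve (3) to additive accuracy $1$, so the running time is polynomial.

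## III. Analytical performance results

Our results are expressed in terms of
$$\kappa:=\sigma^2+\min\Big\{\tau,\frac1p\Big\},\qquad \kappa':=\sigma^2+\min\Big\{\tau,\frac1{p\log(e/p)}\Big\}.$$

**Theorem 1.** *For every $M\ge1$ there are constants $C_1,C_2,C$ with the following property. For all $d\ge1$, $T\ge3$, $p\in(0,1]$, $\sigma\ge0$, $\rho\in(0,1]$, and all $(A,\Sigma)$ satisfying (1), the output of IRC obeys*
$$\|\hat A-A\|\le C\,\frac{\kappa}{p}\sqrt{\frac dT}\,\log^5T \tag{5}$$
*with probability at least $1-1/T$.*

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Let $d\ge8$, $T\ge3$, $p\in(0,1]$, $\sigma\ge0$, $\rho\in[1/2,1]$, and $\Sigma=I$. For every estimator $\hat A$ there is a matrix $A$ with $\|A\|\le\rho$ such that, with probability at least $1/2$,*
$$\|\hat A-A\|\ge c\min\Big\{1,\frac{\kappa'}{p}\sqrt{\frac dT}\Big\}. \tag{6}$$

Theorem 1 is proved in Appendices A and B, and Theorem 2 in Appendix C.

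The error of IRC never exceeds $2M$. Moreover, $\kappa\le\kappa'\log(e/p)$, and the minimum in (6) is below one only if $1/p\le\sqrt T$. The two theorems therefore agree up to a factor of order $\log^6T$ throughout their common range. Up to logarithms, the trajectory length necessary and sufficient for a small error $\varepsilon$ is
$$T\asymp\frac{d}{p^2\varepsilon^2}\Big(\sigma^2+\min\Big\{\frac1{1-\rho},\frac1p\Big\}\Big)^2 .$$

For fixed $\rho<1$, we recover the familiar effective sample size $p^2T$. For $p=1$ and $\sigma=0$, the memory disappears from the rate, in agreement with [1]. In general, the slow modes act on the fast ones like additional observation noise. Its variance is $\tau$ when samples are too rare for the slow modes to be tracked. Otherwise it is $1/p$, the variance that a slow mode accumulates between samples.

We have not optimized the logarithmic factors or the dependence on $M$. Condition (1) excludes nontrivial Jordan blocks on the unit circle, and we do not treat the sparse regime $T\ll d$.

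## IV. Comparison with the bias-corrected Yule–Walker estimator

For $\sigma=0$, let $\tilde y_t$ be the observation with its missing entries set to zero. Put $\hat\Gamma_1:=p^{-2}\sum_{t<T}\tilde y_{t+1}\tilde y_t^\top$. Obtain $\hat\Gamma_0$ from $\sum_{t<T}\tilde y_t\tilde y_t^\top$ by dividing the diagonal entries by $p$ and the others by $p^2$. These are the statistics underlying the methods in [3]–[7], and the unregularized estimator is $\hat A_{\rm YW}:=\hat\Gamma_1\hat\Gamma_0^{-1}$.

**Proposition 1.** *Let $d=2$, $\Sigma=I$, $\sigma=0$, and $0<p<1$. Let $u=(1,1)^\top/\sqrt2$, $v=(1,-1)^\top/\sqrt2$, and $A=uu^\top$. As $T\to\infty$, $v^\top\hat A_{\rm YW}v$ converges in distribution to a centered Cauchy law with scale $\sqrt{2(1-p)/(2-p)}$.*

The proof is given in Appendix D. Since $v^\top Av=0$, the estimator is inconsistent as soon as any fixed fraction of the entries is missing. The random walk in direction $u$ creates sampling fluctuations of order $T^{3/2}$, which hide the signal of order $T$ in direction $v$. For the same system, IRC has error $O(T^{-1/2}\log^5T)$.

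## Appendix A. Proof of Theorem 1

We choose $C_1\ge2$, then $C_2\ge2C_1$, and then a constant $C_3$, each sufficiently large. The constants hidden in $\lesssim$ do not depend on these three. We may assume that
$$T\ge C_3\,dL^6/p^2. \tag{7}$$
Otherwise, since $\kappa\ge1$, the right-hand side of (5) exceeds $2M$ for $C$ large enough.

Set $\theta:=(L/q)\sqrt{d/T}$. As $1/q\lesssim L/p$, condition (7) gives
$$\frac{dL}{q^2}\le T,\qquad h\le \frac T2,\qquad L\theta\lesssim C_3^{-1/2},\qquad \frac{hdL}{T}\lesssim \frac{C_1}{C_3}. \tag{8}$$

The next lemma collects the properties of the trajectory that we need. Let $G:=X_{(0)}X_{(0)}^\top$.

**Lemma 1.** *Under (7), with probability at least $1-T^{-2}$, the following hold simultaneously.*

(a) *$|g^{(a)}_{i,t}|\le4\sqrt L$ for all $a,i,t$, and $|(x_t-A^jx_{t-j})_i|\lesssim\sqrt{L\min\{j,\tau\}}$ for all $i$ and all $1\le t,j\le T$.*

(b) *$\|W\|\lesssim\sqrt T$ and $\max_{t\le T}\|w_t\|\lesssim\sqrt{dL}$.*

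(c) *$\|G^{-1}\|\lesssim1/T$, $\ XX^\top\preceq2G$, and $\max_{t\le T}x_t^\top G^{-1}x_t\lesssim dL/T$.*

(d) *$\|W_{(l)}X_{(0)}^\top G^{-1/2}\|\lesssim\sqrt{dL}$ for $1\le l\le h$.*

We call a baseline *$r$-accurate* if $|\hat X-X|_{\rm rc}+4\sigma\sqrt{NL}\le r$. The main step is the following description of one round of the algorithm. It is proved, together with Lemma 1, in Appendix B.

**Theorem 3.** *Assume (7). Condition on $X$, on all magnitudes $|g^{(a)}_{i,t}|$, and on the views used in earlier rounds. Suppose that the conclusions of Lemma 1 hold and that the current baseline is $r$-accurate, with $r\ge1$. Then, with probability at least $1-T^{-2}$,*

(i) *$\|B_1-A\|\lesssim r^2\theta$, and*

(ii) *if $r>r_*$, the new baseline (4) is $r/2$-accurate.*

*Proof of Theorem 1:* Lemma 1(a) with $j=T$ shows that the zero baseline is $r_0$-accurate when $C_2$ is large. Since $r_0/r_*\le\sqrt T$, Step 4 is executed at most $\lceil\log_2T\rceil$ times, so $N$ views suffice. Throughout, $r\ge\min\{r_0,r_*/2\}\ge1$.

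By Theorem 3(ii) and induction, the baseline is $r$-accurate in every round. In the last round,
$$r^2\le\min\{r_0^2,r_*^2\}\le C_2L\big(\sigma^2N+\min\{\tau,h\}\big)\lesssim C_1C_2L^3\kappa .$$
As $\theta\lesssim(L^2/p)\sqrt{d/T}$, Theorem 3(i) yields (5). The total failure probability is at most $(\lceil\log_2T\rceil+2)T^{-2}\le1/T$. ∎

## Appendix B. Proofs of Theorem 3 and Lemma 1

We use the matrix Bernstein inequality [17, Thm. 1.6] in the following form. Let $F_k$ be independent centered random matrices with both dimensions at most $T$. Suppose that $\|F_k\|\le b$, and that $\sum_k\mathbb EF_kF_k^\top$ and $\sum_k\mathbb EF_k^\top F_k$ both have norm at most $V$. Then, with probability at least $1-T^{-4}$,
$$\Big\|\sum_kF_k\Big\|\lesssim\sqrt{VL}+bL. \tag{9}$$
For vectors, one may take $V=\sum_k\mathbb E\|F_k\|^2$. The proof of Theorem 3 applies (9) $O(T)$ times, which accounts for its failure probability.

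*Bounds on the sampling noise:* Write the three surrogates as $X+\Xi$, $X+\Xi'$, and $X+\Xi''$. Under the conditioning in Theorem 3, the remaining randomness consists of the new bits $\chi$ and the signs of the new variables $g$. Hence $\Xi,\Xi',\Xi''$ are independent, with independent centered entries. By (2), these satisfy
$$|\xi_{i,t}|\le R_{i,t}/q,\qquad\mathbb E\xi_{i,t}^2\le R_{i,t}^2/q,\qquad R_{i,t}:=|\hat x_{i,t}-x_{i,t}|+4\sigma\sqrt{NL},$$
where $|R|_{\rm rc}\le r$. The columns of each of the three matrices therefore obey
$$\|\xi_t\|\le\frac{r\sqrt d}{q},\qquad\mathbb E\|\xi_t\|^2\le\frac{r^2d}{q},\qquad\sum_t\mathbb E\xi_t\xi_t^\top\preceq\frac{r^2T}{q}I=\lambda I. \tag{10}$$

Let $H$ be a fixed $d\times(T-h)$ matrix with $\|H\|\le s\sqrt T$ and column norms at most $s\sqrt d$. Expand $\Xi_{(j)}H^\top$ as a sum of outer products of columns. By (10), inequality (9) applies with $V=r^2s^2dT/q$ and $b=rsd/q$. Using (8), we get
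$$\|\Xi_{(j)}H^\top\|\lesssim rs\sqrt{dTL/q}, \tag{11}$$
and likewise for $\Xi'$.

The matrices $\xi_{t+j}\xi_t'^\top$ are independent across $t$ and centered, with $V=r^4dT/q^2$ and $b=r^2d/q^2$. The matrices $\xi'_t\xi_t'^\top-\mathbb E\xi'_t\xi_t'^\top$ admit the same $b$, with $V=b\lambda$. Thus (9) and (8) give
$$\|\Xi_{(j)}\Xi'^\top_{(0)}\|\lesssim\frac{r^2\sqrt{dTL}}{q},\qquad\|\Xi'\|^2\lesssim\lambda. \tag{12}$$

*Bound on the regression residual:* We have $Z'_{(0)}=X_{(0)}+\Xi'_{(0)}$. The second bound in (12) therefore implies, for all $u\in\mathbb R^d$,
$$\|G^{1/2}S^{-1}\|\lesssim1,\qquad\|Su\|\lesssim\|X_{(0)}^\top u\|+\sqrt\lambda\|u\|. \tag{13}$$
Since also $\|S^{-1}\|\le\lambda^{-1/2}$, every $d\times(T-h)$ matrix $F$ satisfies
$$\|FZ'^\top_{(0)}S^{-1}\|\lesssim\|FX_{(0)}^\top G^{-1/2}\|+\lambda^{-1/2}\|F\Xi'^\top_{(0)}\|. \tag{14}$$

Put $\nu:=rL\sqrt{d/q}\ge 1$. By Lemma 1(c), the matrix $H=G^{-1/2}X_{(0)}$ is admissible in (11) with $s\lesssim\sqrt{L/T}$. Hence, for $0\le j\le h$,
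$$\|\Xi_{(j)}X_{(0)}^\top G^{-1/2}\|\lesssim\nu,\qquad\|\Xi'_{(0)}X_{(0)}^\top G^{-1/2}\|\lesssim\nu. \tag{15}$$
By (12) and (15), the right-hand side of (14) is $\lesssim\nu$ for $F=\Xi_{(j)}$. For $F=W_{(l)}$ with $l\ge1$, it is $\lesssim L\sqrt d$. This follows from Lemma 1(d), and from (11) with $s\lesssim\sqrt L$, as permitted by Lemma 1(b).

Now fix $j\le h$ with $qj^2\le r^2$, so that $jL\sqrt d\le\nu$. The condition always holds for $j=1$. It holds for all $j\le h$ if $r>r_*$, because $qh\le2C_1L\le C_2L$. For every $B$,
$$Z_{(j)}-BZ_{(0)}=(A^j-B)X_{(0)}+\Big[\sum_{l=1}^jA^{j-l}W_{(l)}+\Xi_{(j)}-B\Xi_{(0)}\Big].$$
After multiplication by $Z'^\top_{(0)}S^{-1}$, the bracket has norm $\lesssim\nu$, uniformly over $\|B\|\le M$. The matrix $A^j$ is feasible in (3), so the minimum there is $\lesssim\nu$. With $U_j:=B_j-A^j$, we conclude that
$$\|U_jX_{(0)}Z'^\top_{(0)}S^{-1}\|\lesssim\nu. \tag{16}$$

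*Proof of (i):* Let $a$ be a unit vector, and set $u:=U_j^\top a$ and $\eta:=X_{(0)}^\top u$. Then $\|u\|\le2M$ and $\|\eta\|=\|G^{1/2}u\|$. From (16), (15), and (13),
$$\begin{aligned}\|\eta\|^2&=u^\top X_{(0)}Z'^\top_{(0)}u-u^\top X_{(0)}\Xi'^\top_{(0)}u\\&\lesssim\nu\|Su\|+\nu\|\eta\|\|u\|\ \lesssim\ \nu\|\eta\|+\nu\sqrt\lambda\|u\|.\end{aligned}$$
We have $\nu^2=Tqr^2\theta^2$ and $\nu\sqrt\lambda=Tr^2\theta$. It follows that
$$\|\eta\|^2/T\lesssim r^2\theta^2+r^2\theta\|u\|. \tag{17}$$
Lemma 1(c) gives $\|u\|^2\lesssim\|\eta\|^2/T$, and so $\|u\|\lesssim r\theta+r^2\theta\lesssim r^2\theta$. Taking $j=1$ and maximizing over $a$ proves (i).

*Proof of (ii):* With $\xi''_t:=0$ for $t\le0$, the error of the new baseline at time $t$ is
$$\frac1h\sum_{j=1}^hU_jx_{t-j}-\frac1h\sum_{j=1}^h(x_t-A^jx_{t-j})+\frac1h\sum_{j=1}^hB_j\xi''_{t-j}.$$
Let $E_1,E_2,E_3$ be the $d\times T$ matrices formed by these three terms.

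For $E_1$, inequality (17) with $\|u\|\le2M$ and $\theta\le1$ gives $\|U_jG^{1/2}\|^2\lesssim Tr^2\theta$. By Lemma 1(c), the rows of $U_jX$ then have squared norm $\lesssim Tr^2\theta$, and its columns have squared norm $\lesssim dLr^2\theta$. Hence
$$|E_1|_{\rm rc}\lesssim r\sqrt{L\theta}\lesssim rC_3^{-1/4}.$$

For $E_2$, Lemma 1(a) and $r>r_*$ give
$$|E_2|_{\rm rc}+4\sigma\sqrt{NL}\lesssim\sqrt{hL}+\sigma\sqrt{NL}\lesssim rC_2^{-1/2}.$$

For $E_3$, condition also on the $B_j$, which are independent of $\Xi''$. Each column is a sum of at most $h$ independent vectors, with $V\lesssim r^2d/(qh)$ and $b\lesssim r\sqrt d/(qh)$. As $qh\ge L$, its norm is $\lesssim r\sqrt{dL/(qh)}$ by (9).

Row $i$ of $E_3$ equals $\sum_{k,s}\xi''_{k,s}c_{k,s}$. Here $c_{k,s}\in\mathbb R^T$ has entry $(B_j)_{i,k}/h$ at each position $s+j\le T$ with $1\le j\le h$, and is zero elsewhere. Thus
$$\|c_{k,s}\|^2\le\omega_k:=h^{-2}\sum_j(B_j)_{i,k}^2,\qquad\sum_k\omega_k\le M^2/h.$$
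We may therefore apply (9) with $V=\sum_k\omega_k\sum_sR_{k,s}^2/q\lesssim r^2T/(qh)$ and $b\lesssim r\sqrt d/(q\sqrt h)$. By (8), the row has norm $\lesssim r\sqrt{TL/(qh)}$. Consequently,
$$|E_3|_{\rm rc}\lesssim r\sqrt{L/(qh)}\le rC_1^{-1/2}.$$

For large $C_1,C_2,C_3$, each of the three bounds is at most $r/6$. This proves (ii) and completes the proof of Theorem 3. ∎

It remains to prove Lemma 1. Its part (c) says that no single state dominates the trajectory in any direction. This cannot be deduced from concentration of $XX^\top$, which fails at a unit root. We use the following result instead.

**Lemma 2.** *Under (7), with probability at least $1-T^{-3}$,*
$$\|(XX^\top)^{-1}\|\lesssim1/T,\qquad\max_{t\le T}x_t^\top(XX^\top)^{-1}x_t\lesssim dL/T.$$

*Proof.* Fix a unit vector $u$, put $\eta_t:=u^\top x_t$ for $t\ge1$, and let $K$ be the covariance matrix of $\eta:=(\eta_1,\dots,\eta_T)$. For $\beta>0$, let $\pi_t$ be the conditional variance of $\eta_t$ given observations of $\eta_1,\dots,\eta_{t-1}$ in independent Gaussian noise of variance $1/\beta$. Factoring the covariance determinant of the noisy observations gives
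$$\log\det(I+\beta K)=\sum_{t\le T}\log(1+\beta\pi_t). \tag{18}$$
We have $\pi_t\ge u^\top\Sigma u\ge1/M$. Moreover $\pi_{t+1}\ge\pi_t$, since revealing $x_1$ reduces the prediction problem at time $t+1$ to the one at time $t$.

Let $c_M:=\log(1+1/M)$. For $\beta=1$, (18) yields $\mathbb Ee^{-\|\eta\|^2/2}=\det(I+K)^{-1/2}\le e^{-c_MT/2}$. By Markov's inequality,
$$\mathrm P\big[\|\eta\|^2\le c_MT/2\big]\le e^{-c_MT/4}. \tag{19}$$

Set $m:=30dL$. By (7) and continuity, we can choose $\beta\in(0,1]$ such that (18) equals $m$. The vector $(\eta_{T+1},\dots,\eta_{2T})$ is the sum of a linear function of $x_T$ and an independent copy of $\eta$. Its covariance is thus $K+K'$, where $K'\succeq0$ has rank at most $d$ and trace $\lesssim T^2$. Discarding the first $T$ noisy observations can only increase conditional variances. Hence
$$\begin{aligned}T\log(1+\beta\pi_T)&\le\sum_{t=T+1}^{2T}\log(1+\beta\pi_t)\le\log\det(I+\beta K+\beta K')\\&\le m+\log\det(I+K')\le2m .\end{aligned}$$
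Since $2m\le T$, it follows that $\beta\pi_t\le4m/T$ for all $t\le T$.

Reweighting the law of $\eta$ by $e^{-\beta\|\eta\|^2/2}$ gives, after normalization, a centered Gaussian law with covariance $K_\beta:=K(I+\beta K)^{-1}$. This is also the conditional covariance of $\eta$ given all $T$ noisy observations, so $(K_\beta)_{t,t}\le\pi_t$. With $\alpha:=\beta T/(8m)$, we obtain
$$\mathbb Ee^{(\alpha\eta_t^2-\beta\|\eta\|^2)/2}=e^{-m/2}\big(1-\alpha(K_\beta)_{t,t}\big)^{-1/2}\le\sqrt2e^{-m/2},$$
and therefore
$$\mathrm P\big[\eta_t^2\ge(8m/T)\|\eta\|^2\big]\le\sqrt2\,T^{-15d}. \tag{20}$$

Take a union bound in (19) and (20) over $t\le T$ and over a $T^{-2}$-net of the unit sphere with at most $(3T^2)^d$ points. The entries of $X$ have variance $\lesssim T$. Thus, except with probability $T^{-4}$, we have $\|X\|\lesssim T\sqrt{dL}\le T^{3/2}$. Passing from a net point to a neighboring unit vector then changes $|u^\top x_t|$ and $\|X^\top u\|$ by $O(T^{-1/2})$. Consequently, all unit vectors satisfy $\|X^\top u\|\gtrsim\sqrt T$ and $|u^\top x_t|\lesssim\sqrt{m/T}\,\|X^\top u\|$. These are the two claims. ∎

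*Proof of Lemma 1:* The entries of $x_t-A^jx_{t-j}$ are centered Gaussian, with variance at most $M^2\sum_{l<j}\rho^{2l}\le M^2\min\{j,\tau\}$. Part (a) follows from the Gaussian tail bound and a union bound. Part (b) follows from (a) with $j=1$, and from the standard bound on the norm of a Gaussian matrix, as $d\le T$.

By Lemma 2 and (8), the sum of $x_t^\top(XX^\top)^{-1}x_t$ over the last $h$ times is at most $1/2$. Hence $G\succeq XX^\top/2$, and (c) follows from Lemma 2.

For (d), we use [18, Thm. 1]. It states that if the $x_t$ are predictable and the $e_t$ are adapted and conditionally $1$-subgaussian, then, with probability at least $1-\delta$,
$$\Big\|\Big(I+\sum_tx_tx_t^\top\Big)^{-1/2}\sum_tx_te_t\Big\|^2\le\log\det\Big(I+\sum_tx_tx_t^\top\Big)+2\log(1/\delta).$$
Apply this over $t\le T-h$ with $e_t=a^\top w_{t+l}$, where $\|a\|=1$, and with the filtration generated at step $t$ by $w_1,\dots,w_{t+l}$. Take $\delta=5^{-d}T^{-5}$ and a union bound over $l\le h$ and over a $1/2$-net of vectors $a$. Part (a) gives $\log\det(I+G)\lesssim dL$, and (c) gives $I+G\preceq2G$. This proves (d). The failure probabilities sum to $O(T^{-3})$, which is at most $T^{-2}$ by (7). ∎

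## Appendix C. Proof of Theorem 2

We hide a coupling between fast modes behind independent slow modes. All constants in this appendix are absolute.

*Construction:* Let $k:=\lfloor d/8\rfloor$. Group the first $8k$ coordinates into $4k$ pairs, and let $A$ vanish on the remaining coordinates, which then carry no information. For pair $g$, use the orthonormal coordinates
$$s_{g,t}:=\frac{x_{2g-1,t}+x_{2g,t}}{\sqrt2},\qquad f_{g,t}:=\frac{x_{2g-1,t}-x_{2g,t}}{\sqrt2}.$$
Split $f_t$ into halves $f'_t,f''_t\in\mathbb R^{2k}$. For $0<\varepsilon\le1/2$ and an orthogonal $2k\times2k$ matrix $O$, define
$$A_O(s,f',f''):=(\rho s,\ 0,\ \varepsilon Of').$$
Then $\|A_O\|\le\rho$ and $\|A_O-A_{\tilde O}\|=\varepsilon\|O-\tilde O\|$.

By a volume argument, the spectral norm unit ball of $\mathbb R^{k\times k}$ contains at least $8^{k^2}$ matrices at mutual distance at least $1/8$. Each such matrix $F$ is the upper left block of the orthogonal matrix
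$$\begin{pmatrix}F&(I-FF^\top)^{1/2}\\(I-F^\top F)^{1/2}&-F^\top\end{pmatrix}.$$
This gives a $1/8$-separated family $\mathcal O$ of orthogonal matrices with $\log|\mathcal O|\ge k^2\log8$.

*Upper bound on the divergence:* Let $P_O$ be the law of the data under $A_O$. The marginal law of the process $f''$ does not depend on $O$. Its entries are independent, with variance $1$ at time $1$ and $1+\varepsilon^2$ afterwards. Let $Q$ be the law of the data when $s,f',f''$ have their marginal laws but are independent.

Stack the variables $f_{g,t}$ into one vector $f$, and let $D$ be the $T\times T$ delay matrix. The covariance of $f$ under $Q$ is diagonal and at least $I$. Under $P_O$, it differs from this by
$$\Delta:=\varepsilon\begin{pmatrix}0&(O\otimes D)^\top\\O\otimes D&0\end{pmatrix}.$$

Condition on the observed positions. The vector of observed values equals $\Phi f$, for a fixed matrix $\Phi$, plus an independent Gaussian vector. Let $\Gamma$ be its covariance under $Q$, which is invertible, and put $J:=\Phi^\top\Gamma^{-1}\Phi$. As $\Gamma\succeq\Phi\Phi^\top$, we have $J\preceq I$. The eigenvalues $\mu_i$ of $\Gamma^{-1/2}\Phi\Delta\Phi^\top\Gamma^{-1/2}$ therefore lie in $[-1/2,1/2]$. The conditional Kullback–Leibler divergence is
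$$\frac12\sum_i\big(\mu_i-\log(1+\mu_i)\big)\le\frac12\sum_i\mu_i^2=\varepsilon^2\operatorname{tr}\big(J''(O\otimes D)J'(O\otimes D)^\top\big). \tag{21}$$
Here we used that $J$ is block diagonal, with one $T\times T$ block $J_g$ per pair. The matrices $J'$ and $J''$ collect the blocks of the two halves. Each $J_g$ depends only on the observed positions in pair $g$, so $J'$ and $J''$ are independent.

We show below that
$$\mathbb EJ_g\preceq\operatorname{diag}(a_1,\dots,a_T),\qquad a_t:=Cp\Big(\frac1{\kappa'}+\frac1t\Big). \tag{22}$$
Averaging (21) then yields
$$\mathrm{KL}(P_O\,\|\,Q)\le2k\varepsilon^2\sum_{t=2}^Ta_ta_{t-1}\lesssim k\varepsilon^2\Big(\frac{p^2T}{\kappa'^2}+1\Big).$$

Choose $\varepsilon:=c_0\min\{1,(\kappa'/p)\sqrt{d/T}\}$. Since $d\le16k$, a small enough $c_0$ makes the divergence at most $(k^2\log8)/6$. For $O$ uniform on $\mathcal O$, this also bounds the mutual information between $O$ and the data. By Fano's inequality, every rule for identifying $O$ errs with probability at least $1-\frac16-\frac13=\frac12$. An estimate with error less than $\varepsilon/16$ would identify $O$, so (6) follows.

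*Proof of (22):* Under $Q$, the observations in pair $g$ can be written as $\Psi\omega$. Here $\omega$ is the standard Gaussian vector that drives $s_g$, $f_g$, and the observation noise. Let $\Phi_g$ be the corresponding block of $\Phi$. For $\varphi\in\mathbb R^T$, the formula for the minimum norm solution of a linear system gives
$$\varphi^\top J_g\varphi=\min\{\|\omega\|^2:\Psi\omega=\Phi_g\varphi\}.$$
The entry of $\Phi_g\varphi$ at an observed position at time $t$ is $\pm\varphi_t/\sqrt2$. We exhibit two feasible vectors $\omega$, and refer to $\|\omega\|^2$ as the cost.

If $\sigma>0$, we may use the observation noise alone. The expected cost is $p\|\varphi\|^2/\sigma^2$.

For the second choice, we set the observation noise to zero. Let $\mathcal T$ be the set of times at which at least one entry of the pair is observed, and let $\ell:=\lfloor\min\{\tau,1/p\}\rfloor$. Let $\delta_t$ be the smaller of $\ell$ and the distance from $t$ to $(\mathcal T\cup\{0\})\setminus\{t\}$.

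If both entries are observed at time $t$, set $f_{g,t}=\varphi_t$, at a cost of at most $\varphi_t^2$. At all other times, set $f_{g,t}=0$. If exactly one entry is observed at time $t$, add to the path $s_g$ the tent
$$n\mapsto\pm\varphi_t\max\{0,1-|n-t|/\delta_t\},$$
with the sign required by that entry. The tent vanishes at time $0$ and at all other times in $\mathcal T$, so all constraints are met.

One tent contributes to at most $2\delta_t$ of the innovations $s_{g,n}-\rho s_{g,n-1}$. Each contribution has size at most $|\varphi_t|(1/\delta_t+1/\tau)\le2|\varphi_t|/\delta_t$. Each innovation receives contributions from at most two tents. The cost of the path is therefore at most $16\sum_{t\in\mathcal T}\varphi_t^2/\delta_t$.

We have $\mathrm P[t\in\mathcal T]\le2p$, and $\delta_t$ is independent of the observed positions at time $t$. Furthermore,
$$\mathbb E\frac1{\delta_t}\le\frac1\ell+\frac1t+\sum_{j=1}^\ell\frac{4p}j\lesssim\frac1\tau+p\log\frac ep+\frac1t .$$
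Both entries are observed with probability $p^2$. The expected cost of the second choice is thus
$$\lesssim p\sum_t\varphi_t^2\Big(\frac1\tau+p\log\frac ep+\frac1t\Big).$$
Using the first choice if $\sigma^2\ge\kappa'/2$, and the second otherwise, proves (22). ∎

## Appendix D. Proof of Proposition 1

The sequence $s_t:=u^\top x_t$ is a Gaussian random walk, and $v^\top x_t$ is independent white noise. By Donsker's theorem, $T^{-2}\sum_ts_t^2$ and $T^{-3}\sum_ts_t^4$ converge in distribution to positive limits, and $\max_ts_t^2=O_{\rm P}(T)$.

Given $X$, each entry of $\hat\Gamma_j-\sum_{t<T}x_{t+j}x_t^\top$, for $j\in\{0,1\}$, is a sum of centered $1$-dependent terms. Its conditional variance is $O(\sum_t\|x_t\|^4)$, so the entry is $O_{\rm P}(T^{3/2})$.

We use superscripts for matrix entries in the basis $(u,v)$. Then $\hat\Gamma_0^{uu}$ is of exact order $T^2$ in probability, while $\hat\Gamma_0^{uv}$ and $\hat\Gamma_1^{vu}$ are $O_{\rm P}(T^{3/2})$. Inverting the $2\times2$ matrix $\hat\Gamma_0$ gives
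$$v^\top\hat A_{\rm YW}v=\frac{\hat\Gamma_1^{vv}-\hat\Gamma_1^{vu}\hat\Gamma_0^{uv}/\hat\Gamma_0^{uu}}{\hat\Gamma_0^{vv}-(\hat\Gamma_0^{uv})^2/\hat\Gamma_0^{uu}}=\frac{\hat\Gamma_1^{vv}+O_{\rm P}(T)}{\hat\Gamma_0^{vv}+O_{\rm P}(T)} .$$

The conditional means of $\hat\Gamma_1^{vv}$ and $\hat\Gamma_0^{vv}$ are $O_{\rm P}(T)$. In their centered parts, replace each product $x_{i,t+j}x_{i',t}$ by $s_t^2/2$. Each coefficient changes by a quantity with second moment $O(T)$, so the sums change by $O_{\rm P}(T)$.

Let $e_{i,t}$ equal $1/p-1$ if entry $(i,t)$ is observed, and $-1$ otherwise. We obtain
$$4\hat\Gamma_1^{vv}=\sum_{t<T}s_t^2\alpha_t+O_{\rm P}(T),\qquad4\hat\Gamma_0^{vv}=\sum_{t<T}s_t^2\beta_t+O_{\rm P}(T),$$
where
$$\alpha_t:=(e_{1,t+1}-e_{2,t+1})(e_{1,t}-e_{2,t}),\qquad\beta_t:=-e_{1,t}-e_{2,t}-2e_{1,t}e_{2,t}.$$

The pairs $(\alpha_t,\beta_t)$ are bounded, centered, $1$-dependent, and independent of $X$. All the variables $\alpha_t,\beta_{t'}$ are mutually uncorrelated. With $\vartheta:=(1-p)/p$, their variances are $4\vartheta^2$ and $2\vartheta+4\vartheta^2$, respectively.

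Divide both sums by $(\sum_{t<T}s_t^4)^{1/2}$, which is of exact order $T^{3/2}$ in probability. The remainders and the largest weight then tend to zero in probability. By the central limit theorem for $1$-dependent arrays, applied conditionally on $X$, the two normalized sums converge jointly to independent centered normal variables with the above variances. Their ratio is Cauchy with scale $\sqrt{2\vartheta/(1+2\vartheta)}=\sqrt{2(1-p)/(2-p)}$. ∎
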